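# The Step Sizes for Which Moudafi's Method for Split Monotone Variational Inclusion Problems Converges Strongly in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We classify the sets of step sizes for which Moudafi's method converges strongly from every starting point, for solvable split monotone variational inclusion problems with inverse strongly monotone single-valued parts. In the admissible parameter range, this set does not depend on the resolvent parameter. In separable Hilbert spaces it is a $G_\delta$ set, and every $G_\delta$ subset of the step size interval occurs. For instance, there is a problem in $\ell^2$ for which the method converges strongly exactly for irrational step sizes. If both operators of one of the two inclusions are angle-bounded, for instance subdifferentials, the set is empty or the whole interval. Inertia with a summable safeguard does not change the set. We also show that, for finitely many closed convex sets with a common point, cyclic projections converge strongly from every starting point if and only if simultaneous projections do, whatever the fixed order and the fixed positive weights.

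**Mathematics Subject Classifications:** 47H05, 47H09, 47J25

**Keywords:** Split monotone variational inclusion problem, Strong convergence, Step size, Inertial method, Angle-bounded operator, Hilbert space

## 1 Introduction and preliminaries

Throughout, $H_1$ and $H_2$ are real Hilbert spaces, $A:H_1\to H_2$ is a nonzero bounded linear operator, and $L=\|A\|^2$. The operators $B_i:H_i\rightrightarrows H_i$ are maximal monotone, and $f:H_1\to H_1$ and $g:H_2\to H_2$ are $\beta$-inverse strongly monotone.

Extending the split feasibility problem [1, 2] and the split variational inequality problem [3], Moudafi [4] introduced the split monotone variational inclusion problem (SMVIP):

$$\text{find } x\in H_1 \text{ such that } 0\in f(x)+B_1(x)\ \text{ and }\ 0\in g(Ax)+B_2(Ax). \tag{1.1}$$

Its solution set $\Omega$ is closed and convex, and we always assume $\Omega\neq\emptyset$. Put $J^B_\lambda=(I+\lambda B)^{-1}$, $U=J^{B_1}_\lambda(I-\lambda f)$ and $T=J^{B_2}_\lambda(I-\lambda g)$. Moudafi's method is

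$$x_{n+1}=M_{\lambda,\gamma}x_n,\qquad M_{\lambda,\gamma}=U\big(I-\gamma A^*(I-T)A\big). \tag{1.2}$$

He proved weak convergence for $0<\lambda<2\beta$ and $0<\gamma<1/L$. We work in the larger range

$$0<\lambda<2\beta,\qquad 0<\gamma L<2-\frac{\lambda}{2\beta}, \tag{1.3}$$

and call such pairs $(\lambda,\gamma)$ *admissible*.

To obtain strong convergence, Huang Shuang and Lin Wang [5] added an inertial step and an anchor $u$:

$$w_n=x_n+\theta_n(x_n-x_{n-1}),\qquad x_{n+1}=\alpha_nu+(1-\alpha_n)M_{\lambda,\gamma}w_n. \tag{1.4}$$

Here $\theta_n=\min\{\theta,\delta_n/\|x_n-x_{n-1}\|\}$ (with $\theta_n=\theta$ if $x_n=x_{n-1}$), where $\theta>0$, $\delta_n>0$ and $\sum\delta_n<\infty$. Under further conditions on $\alpha_n$ and $\delta_n$, they proved strong convergence to $P_\Omega u$.

This suggests a question. *For a given problem, can a good choice of $\lambda$, $\gamma$ or the inertia make the anchor unnecessary? Which sets of parameters can give strong convergence?*

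Earlier work gives counterexamples and sufficient conditions. Strong convergence can fail for averaged iterations [6], gradient flows [7], the proximal point method [8], alternating projections [9] and averaged projections [10]. It can even fail for Cesàro means of firmly nonexpansive iterates [11]. On the other hand, it holds for the CQ algorithm under regularity assumptions [12].

Closest to our method is the theory of almost-orbits, which transfers convergence between the flow of an operator and discretizations of the same operator; see Passty [13], Miyadera and Kobayasi [14] and the survey [15]. Contreras and Peypouquet [16] did this for Euler schemes of cocoercive operators, under a step size hypothesis that they removed for gradients. That theory does not answer our question, because $\gamma$ changes the relative weight of the two inclusions and hence the underlying operator. We have not found the question in the literature.

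In this paper we answer it for strong convergence from every starting point.

- The good admissible pairs are those with $\gamma$ in a set $\Sigma\subset(0,2/L)$ that does not depend on $\lambda$. If $H_1$ is separable, $\Sigma$ is a $G_\delta$ set (Theorem 2.1).
- Every $G_\delta$ set occurs, already for linear $f,g$ and the positive cone of $\ell^2$ (Theorem 2.2).
- If both operators of one inclusion are angle-bounded, then $\Sigma$ is empty or the whole interval (Theorem 2.3).
- Without the anchor, the good set of (1.4) is again $\Sigma$ (Corollary 2.5).

The construction in Theorem 2.2 borrows from [6, 7, 9] the idea of turning a vector slowly through infinitely many coordinate planes. We add forks in the route, which open or close according to the value of $\gamma$.

We now collect the tools. In the rest of this section, $\Omega$ is a nonempty closed convex subset of a real Hilbert space $H$, and $d(x,\Omega)$ is the distance from $x$ to $\Omega$.

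**Definition 1.1.** An operator $f$ is *$\beta$-inverse strongly monotone*, where $\beta>0$, if $\langle fx-fy,x-y\rangle\ge\beta\|fx-fy\|^2$ for all $x,y$. A monotone operator is *angle-bounded* [17] if there is $\sigma\ge1$ such that

$$\langle x^*-z^*,y-x\rangle\le\sigma\langle y^*-z^*,y-z\rangle \tag{1.5}$$

for all $(x,x^*),(y,y^*),(z,z^*)$ in its graph.

By cyclic monotonicity, subdifferentials of convex functions satisfy (1.5) with $\sigma=1$. This includes normal cones and the zero operator.

**Definition 1.2.** A map $S:H\to H$ is a *Fejér map* if

$$\Delta_S(x,p):=\|x-p\|^2-\|Sx-p\|^2\ge0\qquad(x\in H,\ p\in\Omega).$$

It has *property (S)* if $d(S^nx,\Omega)\to0$ for every $x\in H$. By [18, Theorem 5.11], this means that every orbit converges strongly to a point of $\Omega$.

**Definition 1.3.** A *field* is a Lipschitz monotone map $W:H\to H$ that vanishes on $\Omega$. We write $S^W_t$ for the flow of $\dot y=-Wy$. The field has *property (S)* if $d(S^W_ty,\Omega)\to0$ as $t\to\infty$ for every $y\in H$.

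Each $S^W_t$ is nonexpansive and fixes the points of $\Omega$, so $d(S^W_ty,\Omega)$ is nonincreasing in $t$. Hence, for any $t>0$, the field $W$ has (S) if and only if the map $S^W_t$ has (S). Multiplying $W$ by a positive constant does not affect (S).

**Lemma 1.4.** *For admissible $(\lambda,\gamma)$, the operator $M_{\lambda,\gamma}$ is nonexpansive.*

*Proof.* The operators $U$ and $T$ are $\frac{2\beta}{4\beta-\lambda}$-averaged [18, Proposition 26.1]. Thus $I-T$ is $(1-\frac{\lambda}{4\beta})$-inverse strongly monotone. With $V=I-\gamma A^*(I-T)A$ and $r=(I-T)Ax-(I-T)Ay$, we get
$$\|Vx-Vy\|^2\le\|x-y\|^2-\gamma\Big(2-\frac{\lambda}{2\beta}-\gamma L\Big)\|r\|^2\le\|x-y\|^2.\qquad\square$$

For $\eta=0$, the next lemma is the almost-orbit argument of [13, 14]. Allowing $\eta>0$ will let us compare flows of different operators.

**Lemma 1.5.** *Let $S,S'$ be Fejér maps, $K\ge0$ and $0\le\eta<1$. Suppose that*

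$$\|Sx-S'y\|^2\le\|x-y\|^2+K\Delta_S(x,p)+\eta\Delta_{S'}(y,p) \tag{1.6}$$

*for all $x,y\in H$ and $p\in\Omega$. If $S'$ has (S), then so does $S$.*

*Proof.* Let $x_n=S^nx$. The distances $d_n=d(x_n,\Omega)$ decrease to some $\rho\ge0$. Fix $N$, and put $p=P_\Omega x_N$ and $y_k=(S')^kx_N$. Summing (1.6) along the two orbits gives
$$\|x_{N+k}-y_k\|^2\le K(d_N^2-\rho^2)+\eta d_N^2.$$
Also $\|x_{N+k}-y_k\|\ge d_{N+k}-d(y_k,\Omega)$, and the right side tends to $\rho$ as $k\to\infty$. Hence $\rho^2\le K(d_N^2-\rho^2)+\eta d_N^2$. Letting $N\to\infty$ gives $\rho^2\le\eta\rho^2$, so $\rho=0$. $\square$

**Lemma 1.6.** *Let $W$ be a field and let $M=I-\lambda R$, where $\lambda>0$ and $R:H\to H$. Let $\varphi,\psi:H\to[0,\infty)$ vanish on $\Omega$, with $\psi$ continuous. Suppose that there are $c,K>0$ such that, for all $x,y$, we have $\|Rx\|\le K\varphi(x)$, $\|Wy\|\le K\psi(y)$ and*

$$\langle Rx-Wy,x-y\rangle\ge\frac\lambda2\|Rx\|^2+c\varphi(x)^2+c\psi(y)^2-K\varphi(x)\psi(y). \tag{1.7}$$

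*Then*

$$2c\lambda\,\varphi(x)^2\le\Delta_M(x,p)\qquad(x\in H,\ p\in\Omega), \tag{1.8}$$

*so $M$ is a Fejér map. Moreover, $M$ has (S) if and only if $W$ has (S).*

*Proof.* For $0\le t\le\lambda$, put $x(t)=x-tRx$ and $y(t)=S^W_ty$. Write $\varphi=\varphi(x)$, $\psi_t=\psi(y(t))$ and $K_1=K+\lambda K^2$. By (1.7),
$$\begin{aligned}\frac{d}{dt}\frac12\|x(t)-y(t)\|^2&=-\langle Rx-Wy(t),x-y(t)\rangle+t\langle Rx-Wy(t),Rx\rangle\\&\le\Big(t-\frac\lambda2\Big)\|Rx\|^2+K_1\varphi\psi_t-c\varphi^2-c\psi_t^2.\end{aligned}$$
The first term has integral zero over $[0,\lambda]$. With $S=S^W_\lambda$, we obtain

$$\|Mx-Sy\|^2\le\|x-y\|^2+2\int_0^\lambda\big(K_1\varphi\psi_t-c\varphi^2-c\psi_t^2\big)\,dt. \tag{1.9}$$

Taking $y=p$ gives (1.8). Taking $x=p$ gives $2c\int_0^\lambda\psi_t^2\,dt\le\Delta_S(y,p)$. The integrand in (1.9) is at most $\frac{K_1^2}{4c}\min\{\varphi^2,\psi_t^2\}$. Therefore
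$$\|Mx-Sy\|^2\le\|x-y\|^2+\frac{K_1^2}{4c^2}\min\{\Delta_M(x,p),\Delta_S(y,p)\},$$
and Lemma 1.5 applies in both directions. $\square$

**Lemma 1.7.** *Let $F$ and $G$ be fields. Suppose that, for some $\sigma>0$,*

$$\langle Gx,y-x\rangle\le\sigma\langle Gy,y-p\rangle\qquad(x,y\in H,\ p\in\Omega). \tag{1.10}$$

*Then $F+\gamma G$ has (S) either for all $\gamma>0$ or for none.*

*Proof.* Let $\gamma>\gamma'>0$ satisfy $\eta:=\sigma(\gamma/\gamma'-1)<1$. Put $W=F+\gamma G$ and $W'=F+\gamma'G$, and let $x(t)$ and $y(t)$ be trajectories of $W$ and $W'$, respectively. We use the monotonicity of $W'$, then (1.10), and then $\langle Fy,y-p\rangle\ge0$:
$$\frac d{dt}\frac12\|x-y\|^2\le(\gamma-\gamma')\langle Gx,y-x\rangle\le\eta\langle W'y,y-p\rangle=-\eta\frac d{dt}\frac12\|y-p\|^2.$$
Thus the time-one maps $S$ and $S'$ of the two flows satisfy
$$\|Sx-S'y\|^2\le\|x-y\|^2+\eta\Delta_{S'}(y,p).$$
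Since $\eta<1$, Lemma 1.5 applies to both ordered pairs $(S,S')$ and $(S',S)$. So $W$ has (S) if and only if $W'$ does. Any two positive values of $\gamma$ are joined by finitely many such steps. $\square$

## 2 Main Results

From now on, $\Omega$ is the solution set of (1.1), except in Corollary 2.7.

**Theorem 2.1.** *There is a set $\Sigma\subset(0,2/L)$ such that, for every admissible pair $(\lambda,\gamma)$, the iteration (1.2) converges strongly from every starting point if and only if $\gamma\in\Sigma$. If $H_1$ is separable, then $\Sigma$ is a $G_\delta$ set.*

*Proof.* If $p,q\in\Omega$, the monotonicity of $B_1$ gives $\langle fp-fq,p-q\rangle\le0$, so $fp=fq$. In the same way, $g$ is constant on $A\Omega$. Subtracting these constants from $f,g$ and adding them to $B_1,B_2$ changes neither $\Omega$, $U$ nor $T$. We may therefore assume that

$$f(p)=0\in B_1(p),\qquad g(Ap)=0\in B_2(Ap)\qquad(p\in\Omega). \tag{2.1}$$

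Define the fields

$$F_1=f+I-J^{B_1}_1,\qquad F_2=A^*\big(g+I-J^{B_2}_1\big)A,\qquad W_\gamma=F_1+\gamma F_2, \tag{2.2}$$

and put
$$\Sigma=\{\gamma\in(0,2/L):W_\gamma\text{ has (S)}\}.$$
Fix an admissible pair and write $M=M_{\lambda,\gamma}=I-\lambda R$. We verify the hypotheses of Lemma 1.6.

One step of (1.2) from $x$ produces vectors $a_i,b_i$ and $r_i=a_i+b_i$ such that
$$a_2=g(Ax),\qquad b_2\in B_2(TAx),\qquad TAx=Ax-\lambda r_2,$$
$$a_1=f(x-\lambda s),\qquad b_1\in B_1(Mx),\qquad Rx=r_1+s,$$
where $s=\gamma A^*r_2$. For $y\in H_1$, put
$$a_1'=f(y),\qquad b_1'=y-J_1^{B_1}y,\qquad a_2'=g(Ay),\qquad b_2'=Ay-J_1^{B_2}Ay.$$
Then $b_1'\in B_1(y-b_1')$ and $b_2'\in B_2(Ay-b_2')$. Define
$$\varphi(x)^2=\sum_{i=1}^2\big(\|a_i\|^2+\|b_i\|^2\big),\qquad\psi(y)^2=\sum_{i=1}^2\big(\|a_i'\|^2+\|b_i'\|^2\big).$$
Both functions vanish on $\Omega$ by (2.1), and $\psi$ is continuous. The norms $\|Rx\|$ and $\|W_\gamma y\|$ are bounded by constant multiples of $\varphi(x)$ and $\psi(y)$, respectively.

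The assumptions on $f,B_1,g,B_2$ give, in this order,
$$\begin{aligned}
\langle a_1-a_1',x-y\rangle&\ge\beta\|a_1-a_1'\|^2+\lambda\langle a_1-a_1',s\rangle,\\
\langle b_1-b_1',x-y\rangle&\ge\langle b_1-b_1',\lambda(r_1+s)-b_1'\rangle,\\
\langle a_2-a_2',Ax-Ay\rangle&\ge\beta\|a_2-a_2'\|^2,\\
\langle b_2-b_2',Ax-Ay\rangle&\ge\langle b_2-b_2',\lambda r_2-b_2'\rangle.
\end{aligned}$$
Add these inequalities with weights $1,1,\gamma,\gamma$. The left side is $\langle Rx-W_\gamma y,x-y\rangle$.

On the right side, the products of a primed and an unprimed vector are bounded in absolute value by a constant multiple of $\varphi(x)\psi(y)$. The terms with only primed vectors sum to

$$\beta\|a_1'\|^2+\|b_1'\|^2+\gamma\beta\|a_2'\|^2+\gamma\|b_2'\|^2. \tag{2.3}$$

Put $q_i=(\beta-\frac\lambda2)\|a_i\|^2+\frac\lambda2\|b_i\|^2$. Since $2\langle b_i,r_i\rangle=\|r_i\|^2+\|b_i\|^2-\|a_i\|^2$, the terms with only unprimed vectors sum to

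$$\frac\lambda2\|Rx\|^2+q_1+\gamma q_2+\frac\lambda2\big(\gamma\|r_2\|^2-\|s\|^2\big). \tag{2.4}$$

We have $\|s\|^2\le\gamma^2L\|r_2\|^2$, and the Cauchy–Schwarz inequality gives $\frac\lambda2\|r_2\|^2\le\frac{2\beta}{2\beta-\lambda}q_2$. So (2.4) is at least
$$\frac\lambda2\|Rx\|^2+q_1+\gamma(1-\kappa)q_2,\qquad\kappa=\frac{2\beta}{2\beta-\lambda}\max\{\gamma L-1,0\}.$$
By (1.3), $\kappa<1$. Together with (2.3), this proves (1.7).

Hence $M$ has (S) if and only if $\gamma\in\Sigma$. By (1.8), a fixed point $x$ of $M$ satisfies $\varphi(x)=0$ and therefore solves (1.1). Thus $\operatorname{Fix}M=\Omega$, and a strongly convergent orbit has its limit in $\Omega$. This proves the first assertion.

Now let $\{z_j\}$ be dense in $H_1$. The flows are nonexpansive and do not increase the distance to $\Omega$. Therefore
$$\Sigma=\bigcap_{j,m\ge1}\ \bigcup_{n\ge1}\big\{\gamma\in(0,2/L):d(S_n^{W_\gamma}z_j,\Omega)<1/m\big\}.$$
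The sets in braces are open, by continuous dependence of the flow on $\gamma$. $\square$

**Theorem 2.2.** *Let $E$ be any $G_\delta$ subset of $(0,2)$. Take $H_1=H_2=\ell^2$, $A=I$, $B_1=N_C$ and $B_2=0$, where $N_C$ is the normal cone of the set $C$ of nonnegative sequences. Then there are bounded linear $\beta$-inverse strongly monotone operators $f,g$, with $\beta=1/169$ and $\Omega=\{0\}$, and a dense $G_\delta$ set $\mathcal X\subset\ell^2$ such that, for every admissible $(\lambda,\gamma)$:*

1. *if $\gamma\in E$, then (1.2) converges strongly from every starting point;*
2. *if $\gamma\notin E$, then (1.2) converges strongly from no starting point in $\mathcal X$.*

*In particular, $\Sigma=E$.*

*Proof.* **Step 1. Coding $E$ by intervals.** We find intervals $I_k=[\mu_k,\nu_k]\subset[0,3]$, $k\ge1$, possibly degenerate, such that:

(a) each $\gamma\in E$ belongs to $I_k$ for infinitely many $k$;

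(b) each $\gamma\in(0,2)\setminus E$ satisfies $d(\gamma,I_k)\ge1/k$ for all large $k$.

Write $E=\bigcap_m O_m$ with decreasing open sets $O_m\subset(0,2)$. Cut each component of $O_m$ at a two-sided sequence of points tending to its endpoints. This expresses $O_m$ as the union of a countable family $\mathcal J_m$ of compact intervals that is locally finite in $O_m$. To each pair $(m,J)$ with $J\in\mathcal J_m$, assign its own index $k$ with $1/k\le\operatorname{dist}(J,\mathbb R\setminus O_m)$, and put $I_k=J$. For all unused indices, put $I_k=\{3\}$.

Property (a) is immediate. Let $\gamma\in(0,2)\setminus E$, and let $m_0$ be the first index with $\gamma\notin O_{m_0}$. The inequality in (b) holds for unused indices and for intervals from families with $m\ge m_0$. Some neighborhood of $\gamma$ meets only finitely many intervals from the families with $m<m_0$. This proves (b).

**Step 2. The operators.** Let $H_0$ have the orthonormal basis $\{e_k,e_k',e_k'':k\ge1\}$. For a basis vector $i$, write $x_i=\langle x,i\rangle$. Give $e_k$ the *level* $2k$, and give $e_k',e_k''$ the level $2k+1$. Put $\varepsilon_n=2^{-n^2}$.

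We regard the basis vectors as the vertices of a directed graph. For $\gamma\in[0,2]$, its edges $i\to j$ and their weights $c_{ij}$ are as follows.

| Edge | Weight |
|---|---|
| $e_k\to e_k'$ | $\varepsilon_{2k}(\mu_k-\gamma)$ |
| $e_k\to e_k''$ | $\varepsilon_{2k}(\gamma-\nu_k)$ |
| $e_k'\to e_{k+1}$ and $e_k''\to e_{k+1}$ | $\varepsilon_{2k+1}$ |

An edge leaving level $n$ satisfies $|c_{ij}|\le3\varepsilon_n$. Define skew-adjoint operators by
$$Z_{ij}x=x_i\,j-x_j\,i,\qquad X_\gamma=\sum_{i\to j}c_{ij}Z_{ij}=X_0+\gamma Y.$$
The series converges in operator norm, and $Y$ does not depend on $\gamma$. Let $D$ be the diagonal operator that equals $\varepsilon_{n-1}^2$ on the basis vectors of level $n$.

A vertex of level $n$ meets at most four edges. Their coefficients in $X_0$ and in $Y$ have absolute value at most $3\varepsilon_{n-1}$. By the Cauchy–Schwarz inequality,
$$\|X_0x\|^2\le144\langle Dx,x\rangle,\qquad\|Yx\|^2\le144\langle Dx,x\rangle,\qquad\|Dx\|^2\le\langle Dx,x\rangle.$$
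Put

$$f_0=D-X_0,\qquad g_0=D-Y. \tag{2.5}$$

Since $\langle f_0x,x\rangle=\langle g_0x,x\rangle=\langle Dx,x\rangle$, both operators are $\frac1{169}$-inverse strongly monotone.

Consider the SMVIP in $H_0$ with $A=I$, the operators $f_0,g_0$, the normal cone of the nonnegative cone, and $B_2=0$. As $D$ is positive definite, its only solution is $0$, and (2.1) holds. Let $y^-$ be the vector with coordinates $\max\{-y_i,0\}$. The flow of the field (2.2) is

$$\dot y=X_\gamma y-(1+\gamma)Dy+y^-. \tag{2.6}$$

It satisfies $\frac d{dt}\frac12\|y\|^2=-(1+\gamma)\langle Dy,y\rangle-\|y^-\|^2$. Hence $\|y(t)\|$ is nonincreasing, and
$$m(t):=\langle Dy(t),y(t)\rangle+\|y^-(t)\|^2$$
is integrable on $[0,\infty)$.

**Step 3. If $\gamma\in E$, every trajectory tends to $0$.** Take $k$ with $\gamma\in I_k$. Both edges leaving $e_k$ then have nonpositive weight. Let $\Pi_k$ be the projection onto the coordinates of level greater than $2k$.

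The last two terms of (2.6) do not increase $\|\Pi_ky\|$. By skew-adjointness, only the two edges leaving $e_k$ contribute to $\langle X_\gamma y,\Pi_ky\rangle$. Such an edge $i\to j$ contributes
$$c_{ij}y_iy_j\le|c_{ij}|\big(y_i^-|y_j|+|y_i|y_j^-\big)\le6\langle Dy,y\rangle^{1/2}\|y^-\|\le3m(t).$$
Consequently, for $t\ge t_0$,

$$\|\Pi_ky(t)\|^2\le\|\Pi_ky(t_0)\|^2+12\int_{t_0}^\infty m(\tau)\,d\tau. \tag{2.7}$$

Choose times $t_l\to\infty$ with $m(t_l)\to0$. Every coordinate of $y(t_l)$ tends to $0$. Since $I-\Pi_k$ has finite rank, $(I-\Pi_k)y(t_l)\to0$. Thus the right side of (2.7) bounds $\lim_{t\to\infty}\|y(t)\|^2$.

Let $k\to\infty$ through the indices given by (a), and then let $t_0\to\infty$. We obtain $y(t)\to0$.

**Step 4. If $\gamma\notin E$, some trajectory stays away from $0$.** By (b), for every large $k$ one edge leaving $e_k$ has weight at least $\varepsilon_{2k}/k$, and the other has negative weight. Follow the edges of positive weight. For every large even $N$, this gives a path $h_N\to h_{N+1}\to\cdots$ in which $h_n$ has level $n$. The weight $c_n$ of $h_n\to h_{n+1}$ satisfies $\varepsilon_n/n\le c_n\le3$.

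Define a continuous curve $z:[0,\infty)\to H_0$ by running successively, for $n\ge N$, through the arcs
$$\cos(c_n\tau)\,h_n+\sin(c_n\tau)\,h_{n+1},\qquad0\le\tau\le\frac{\pi}{2c_n}.$$
Then $\|z\|=1$ and all coordinates of $z$ are nonnegative.

On the $n$th arc, $\dot z=c_nZ_{h_nh_{n+1}}z$. So $\xi:=X_\gamma z-\dot z$ is the sum of the terms $c_{ij}Z_{ij}z$ over the other edges that meet $h_n$ or $h_{n+1}$. Each such term is a multiple of a basis vector other than $h_n,h_{n+1}$. Hence $\xi\perp z$. These edges are of two kinds.

- At most two edges leave $h_{n+1}$. Their terms sum to a vector $\xi_1$ with $\|\xi_1\|\le6\varepsilon_{n+1}$.
- There are at most three further edges. Each either enters $h_n$ or $h_{n+1}$ with positive weight, or leaves $h_n$ with negative weight. In both cases its term has nonpositive coordinates. These terms sum to $-\xi_2$, where $\xi_2\ge0$ and $\|\xi_2\|\le9\varepsilon_{n-1}$.

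Let $y$ solve (2.6) with $y(0)=h_N$, so that $\|y\|\le1$. We have
$$\langle y^-,y-z\rangle\le-\|y^-\|^2,\qquad-\langle Dy,y-z\rangle\le\tfrac14\langle Dz,z\rangle.$$
On the $n$th arc it follows that
$$\begin{aligned}
\frac d{dt}\frac12\|y-z\|^2&=\langle\xi,y\rangle-(1+\gamma)\langle Dy,y-z\rangle+\langle y^-,y-z\rangle\\
&\le\|\xi_1\|+\|\xi_2\|\,\|y^-\|+\tfrac34\varepsilon_{n-1}^2-\|y^-\|^2\\
&\le6\varepsilon_{n+1}+21\varepsilon_{n-1}^2.
\end{aligned}$$
This arc lasts at most $\pi n/(2\varepsilon_n)$. Therefore

$$\sup_{t\ge0}\|y(t)-z(t)\|^2\le\pi\sum_{n\ge N}n\big(6\cdot2^{-2n-1}+21\cdot2^{-n^2+4n-2}\big). \tag{2.8}$$

For large $N$ the right side is below $1/4$, and then $\|y(t)\|\ge1/2$ for all $t$.

By Steps 3 and 4 and the proof of Theorem 2.1, the problem in $H_0$ has $\Sigma=E$. Denote its operator (1.2) by $M_0$.

**Step 5. Common starting points.** Identify $\ell^2$ with the Hilbert sum of countably many copies of $H_0$. Let $f$ and $g$ act on each copy as $f_0$ and $g_0$. Then $\Omega=\{0\}$, and $M=M_{\lambda,\gamma}$ acts on each copy as $M_0$. If $\gamma\in E$, dominated convergence gives $M^nx\to0$ for all $x$.

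Let $\mathcal X$ be the set of all $x=(x^j)$ for which $\{x^j/\|x^j\|:x^j\ne0\}$ is dense in the unit sphere of $H_0$. Given a nonempty open subset of that sphere, the set of $x$ having some normalized component in it is open. It is also dense, since a remote component may be replaced by a small vector of any direction. The sphere has a countable base, so $\mathcal X$ is a dense $G_\delta$ set by Baire's theorem.

Suppose that $M^nx$ converges strongly for some $x\in\mathcal X$. The limit is $0$. Since $M_0$ is positively homogeneous, its orbits tend to $0$ from a dense subset of the sphere. By Lemma 1.4 and homogeneity, they tend to $0$ from every point. Hence $\gamma\in E$. $\square$

**Theorem 2.3.** *Suppose that $f$ and $B_1$ are angle-bounded, or that $g$ and $B_2$ are angle-bounded. Then $\Sigma=\emptyset$ or $\Sigma=(0,2/L)$.*

*Proof.* Adding constants preserves (1.5), so we may assume (2.1). Suppose first that $g$ and $B_2$ satisfy (1.5), with a common $\sigma\ge1$. Let $x,y\in H_1$ and $p\in\Omega$. Then
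$$\langle g(Ax),Ay-Ax\rangle\le\sigma\langle g(Ay),Ay-Ap\rangle.$$
Put $J=J_1^{B_2}$, $b=Ax-JAx$ and $b'=Ay-JAy$. Applying (1.5) to $(JAx,b)$, $(JAy,b')$ and $(Ap,0)$ gives
$$\begin{aligned}\langle b,Ay-Ax\rangle&=\langle b,JAy-JAx\rangle+\langle b,b'-b\rangle\\&\le\sigma\langle b',JAy-Ap\rangle+\tfrac14\|b'\|^2\le\sigma\langle b',Ay-Ap\rangle.\end{aligned}$$
Adding the two inequalities shows that $F_2$ satisfies (1.10). The conclusion follows from Lemma 1.7.

If $f$ and $B_1$ are angle-bounded, the same computation with $I$ in place of $A$ shows that $F_1$ satisfies (1.10). Now apply Lemma 1.7 to $\gamma^{-1}W_\gamma=F_2+\gamma^{-1}F_1$. $\square$

**Remark 2.4.** Theorem 2.3 puts no further condition on the other inclusion. Its hypothesis on $f$ or $g$ cannot be dropped, since $B_1$ and $B_2$ in Theorem 2.2 are both subdifferentials.

We next remove the anchor from (1.4). The "if" part below is the known stability of nonexpansive iterations under summable errors [19].

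**Corollary 2.5.** *Let $(\lambda,\gamma)$ be admissible, and take $\alpha_n\equiv0$ in (1.4), with any $\theta>0$ and any positive summable sequence $\{\delta_n\}$. Then $\{x_n\}$ converges strongly for all $x_0,x_1$ if and only if $\gamma\in\Sigma$.*

*Proof.* Write $M=M_{\lambda,\gamma}$. Since $\|w_n-x_n\|\le\delta_n$, Lemma 1.4 gives

$$\|x_{N+k}-M^kx_N\|\le\sum_{n\ge N}\delta_n\qquad(N\ge1,\ k\ge0). \tag{2.9}$$

If $\gamma\in\Sigma$, every sequence $\{M^kx_N\}_k$ converges, so (2.9) shows that $\{x_n\}$ is Cauchy.

If $\gamma\notin\Sigma$, there is an orbit $z_m=M^mz$ with $d(z_m,\Omega)\ge\rho>0$ for all $m$. By (1.8), $z_{m+1}-z_m\to0$. Choose $N$ with $\sum_{n\ge N}\delta_n<\rho/4$, and start from $x_0=x_1=z_m$. Then
$$\|x_{n+1}-z_m\|\le(1+\theta)\|x_n-z_m\|+\theta\|x_{n-1}-z_m\|+\|z_{m+1}-z_m\|.$$
By induction on $n\le N$, we have $\|x_N-z_m\|<\rho/4$ once $m$ is large. For such $m$, (2.9) gives $\|x_{N+k}-z_{m+k}\|<\rho/2$ for all $k$. Thus $d(x_n,\Omega)\ge\rho/2$ for $n\ge N$. A strong limit would belong to $\operatorname{Fix}M=\Omega$, so none exists. $\square$

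Taking $f=g=0$, for which $\beta$ is arbitrary, and normal cones for $B_1,B_2$ in Theorem 2.3 gives the following result.

**Corollary 2.6.** *Let $C\subset H_1$ and $Q\subset H_2$ be closed and convex, with $C\cap A^{-1}Q\neq\emptyset$. If the CQ algorithm*
$$x_{n+1}=P_C\big(x_n-\gamma A^*(I-P_Q)Ax_n\big)$$
*converges strongly from every starting point for one $\gamma\in(0,2/L)$, then it does so for every $\gamma\in(0,2/L)$.*

The same lemmas apply to the classical projection methods.

**Corollary 2.7.** *Let $C_1,\dots,C_m$ be closed convex subsets of a real Hilbert space with a common point, and put $P_i=P_{C_i}$. Let $\omega_i>0$ with $\sum\omega_i=1$. The following are equivalent:*

1. *$\{(P_m\cdots P_1)^nx\}$ converges strongly for every $x$;*
2. *$\{(\sum_i\omega_iP_i)^nx\}$ converges strongly for every $x$.*

*Consequently, (1) does not depend on the order of the sets, and (2) does not depend on the weights.*

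*Proof.* Let $\Omega=\bigcap C_i$. We apply Lemma 1.6 twice, with $\lambda=1$, $b_i'=y-P_iy$, $\psi(y)^2=\sum\|b_i'\|^2$ and $\varphi(x)^2=\sum\|b_i\|^2$, where $b_i$ is specified below. In both cases $\varphi(x)=0$ only for $x\in\Omega$. So (1.8) shows that strong limits of orbits lie in $\Omega$.

For $M=P_m\cdots P_1$, put $x^0=x$, $x^i=P_ix^{i-1}$ and $b_i=x^{i-1}-x^i$. Then $Rx=\sum b_i$, $b_i\in N_{C_i}(x^i)$ and $b_i'\in N_{C_i}(y-b_i')$. With $W=\sum(I-P_i)$, the monotonicity of the normal cones gives
$$\langle Rx-Wy,x-y\rangle\ge\sum_i\langle b_i-b_i',\,b_1+\dots+b_i-b_i'\rangle.$$
The unprimed terms sum to $\frac12\|Rx\|^2+\frac12\varphi(x)^2$, and the primed terms sum to $\psi(y)^2$. So (1.7) holds, and (1) is equivalent to (S) for $W$.

For $M=\sum\omega_iP_i$, put $b_i=x-P_ix$ and $R=W_\omega=\sum\omega_i(I-P_i)$. Then
$$\langle Rx-W_\omega y,x-y\rangle\ge\sum_i\omega_i\|b_i-b_i'\|^2,\qquad\|Rx\|^2\le\sum_i\omega_i\|b_i\|^2.$$
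Again (1.7) holds, and (2) is equivalent to (S) for $W_\omega$.

Each $I-P_i=I-J_1^{N_{C_i}}$ satisfies (1.10), by the computation in the proof of Theorem 2.3. Lemma 1.7 lets us change the weights to $1$, one at a time. Hence $W_\omega$ has (S) if and only if $W$ does. $\square$

## 3 Examples

In finite dimensions weak and strong convergence coincide, so the phenomena above cannot appear in a finite-dimensional numerical test. We give exact examples instead.

**Example 3.1.** For the problem in Theorem 2.2, Moudafi's method is
$$x_{n+1}=P_C(I-\lambda f)(I-\gamma\lambda g)x_n.$$
The operators (2.5) are explicit once the intervals $I_k$ are given. Table 1 lists choices that satisfy (a) and (b), together with the resulting sets. The interval $I_1$ is irrelevant.

Table 1

| $I_k$ for $k\ge2$ | $\Sigma$ |
|---|---|
| $\{\frac12\}$ | $\{\frac12\}$ |
| $[0,\frac12]$ | $(0,\frac12]$ |
| $[0,\frac12-\frac1k]$ | $(0,\frac12)$ |
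| $[0,\frac12-\frac1k]$ for odd $k$, and $[\frac12+\frac1k,2]$ for even $k$ | $(0,2)\setminus\{\frac12\}$ |

In the first row exactly one step size makes the anchor unnecessary. In the last row exactly one step size fails.

**Example 3.2.** The irrationals in $(0,2)$ form a $G_\delta$ set. By Theorem 2.2, there are a problem and a single starting point in $\ell^2$ such that, for admissible parameters, (1.2) converges strongly if and only if $\gamma$ is irrational.

The rationals in $(0,2)$ do not form a $G_\delta$ set, by Baire's theorem. By Theorem 2.1, they are not the set $\Sigma$ of any problem with separable $H_1$.

**Example 3.3.** Without separability, every subset $E$ of $(0,2)$ occurs as $\Sigma$. The case $E=(0,2)$ is covered by Theorem 2.2. Otherwise, for each $c\in(0,2)\setminus E$, take a problem from that theorem with good set $(0,2)\setminus\{c\}$, and form the Hilbert sum of these problems. By dominated convergence, the good set of the sum is the intersection of the individual good sets, which is $E$.

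**Remark 3.4.** Both alternatives in Theorem 2.3 occur. Every finite-dimensional problem has $\Sigma=(0,2/L)$. Hundal [9] constructed a closed convex cone and an intersecting closed hyperplane in $\ell^2$ for which alternating projections do not converge strongly from some starting point. This is a split feasibility problem with $A=I$ and $\gamma=1$, so Corollary 2.6 gives $\Sigma=\emptyset$ for it.
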